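# OPTIMAL OFF-LINE SENSOR SELECTION FOR SEQUENTIAL TESTING OF ASYMMETRIC HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We minimize the expected measurement cost of a sequential binary test with $J$ sensors selected off-line, under constraints on the errors and on the expected use of each sensor. For i.i.d. selection under Wald's approximation, Bai, Gupta and Huang solved this problem when the Kullback-Leibler divergences are symmetric. We solve it for arbitrary positive finite divergences, using $O(J)$ arithmetic operations and square roots. We then drop both Wald's approximation and the i.i.d. restriction. Suppose that the sensors are fixed, their log-likelihood ratios have finite variance, the error bounds decay exponentially in $L$, and the budgets are strictly feasible and proportional to $L$. The least cost over all off-line strategies is then $V_{\rm off}L+O(\sqrt L)$, where $V_{\rm off}$ is the value of a linear program solvable in linear time. Except for at most $J$ values of the ratio of the error exponents, we also determine the coefficient of $\sqrt L$.

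***Index Terms***— Sequential analysis, SPRT, off-line sensor selection, convex programming, second-order asymptotics.

## 1. INTRODUCTION

A fusion center that fixes its sensor schedule in advance needs no feedback to run it. The schedule must, however, serve both hypotheses, and a sensor that confirms one of them quickly may be slow to confirm the other. Limits on sensor usage make this conflict harder to resolve.

Bai, Gupta and Huang [1] combined Wald's sequential probability ratio test (SPRT) [2] with independent, identically distributed (i.i.d.) selection under usage constraints. Their main theorem states that, for symmetric divergences, the budgets should be filled in decreasing order of divergence per unit cost. The journal version [3] treats general hypotheses, obtains linear complexity for a special class of instances, and gives a safety margin for Wald's approximation. Without budgets, Srivastava *et al.* [4] showed that two sensors generically suffice for i.i.d. selection. Naghshvar and Javidi [5, Theorem 2] give a first-order cost for sequential non-adaptive policies, expressed as an optimum over one fixed selection distribution. On-line selection goes back to Chernoff [6]. It has been studied with unequal costs in [7][8] and with usage constraints in [9].

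We extend the theorem of [1] in two steps. First, we characterize all optimal i.i.d. strategies without any symmetry or ordering assumption, and compute one in linear time (Theorems 1 and 2). With finite second moments, the same algorithm gives a test that meets the exact constraints, provided the budgets admit a safety margin (Theorem 3). Second, we optimize over all off-line strategies in the small-error regime stated in the abstract (Theorem 4). A strategy that switches sensors once is first-order optimal, and it can be strictly cheaper than every i.i.d. strategy. In particular, the formula of [5] does not extend to time-varying schedules. Corollary 1 gives the sharp first-order factors that separate i.i.d., off-line and on-line selection. Our algorithmic tools are a change of variables in the spirit of Charnes and Cooper [10] and the search methods of Megiddo [11] and Zemel [12].

## 2. MATHEMATICAL FORMULATION

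The hypotheses $H_0,H_1$ have prior probabilities $\pi_0,\pi_1>0$. We write $\bar i=1-i$. At step $t$ the fusion center selects a sensor $S_t$ and obtains a fresh sample $X_t$, which has density $f_i^{S_t}$ under $H_i$. Sensor $j$ has cost $c_j>0$ per sample, budget $n_j>0$, and divergences
$$d_{ij}=D(f_i^j\|f_{\bar i}^j)\in(0,\infty),\qquad \boldsymbol d_i=[d_{i1},\dots,d_{iJ}]^T .$$
The case solved in [1] is $\boldsymbol d_0=\boldsymbol d_1$.

A *design* consists of a selection rule, a stopping time $N$ and a decision $\delta$, all possibly randomized. We distinguish three classes.

- In an *on-line* design, $S_t$ may depend on earlier samples.
- In an *off-line* design, the whole schedule $S=(S_1,S_2,\dots)$ is drawn in advance, independently of the hypothesis. The stopping and decision rules may use it.
- In an *i.i.d.* design, $S_t$ is drawn at step $t$ from a fixed distribution $\boldsymbol p$, independently of the past.

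Let $y^i_j$ be the expected number of samples from sensor $j$ under $H_i$. The *usage* is $\boldsymbol x=\pi_0\boldsymbol y^0+\pi_1\boldsymbol y^1$. Given $\epsilon_0,\epsilon_1>0$ with $\epsilon_0+\epsilon_1<1$, we minimize $\boldsymbol c^T\boldsymbol x$ subject to $\boldsymbol x\le\boldsymbol n$ and
$$P_{\bar i}[\delta=i]\le\epsilon_i,\qquad i=0,1. \tag{1}$$
The infima over i.i.d. and off-line designs are denoted by $C_{\rm iid}$ and $C_{\rm off}$.

Let $\Lambda_t^i$ be the log-likelihood ratio (LLR) of the first $t$ samples in favor of $H_i$. By Wald's identity and inequality [2][6], every design with finite usage that satisfies (1) obeys
$$\boldsymbol d_i^T\boldsymbol y^i=\mathbb E_i[\Lambda^i_N]\ge A_i:=(1-\epsilon_{\bar i})\log\frac{1-\epsilon_{\bar i}}{\epsilon_i}+\epsilon_{\bar i}\log\frac{\epsilon_{\bar i}}{1-\epsilon_i}. \tag{2}$$
Below, "the SPRT" accepts $H_i$ as soon as $\Lambda^i_t\ge\log(1/\epsilon_i)$. By a change of measure, it satisfies (1) under every selection rule.

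## 3. SPRT WITH I.I.D. SENSOR SELECTION

Put $B_i=\pi_iA_i$ and
$$G(\boldsymbol x)=\frac{B_0}{\boldsymbol d_0^T\boldsymbol x}+\frac{B_1}{\boldsymbol d_1^T\boldsymbol x},\qquad G(\boldsymbol 0)=\infty .$$
Wald's approximation of $\mathbb E[N]$ is $G(\boldsymbol p)$. The problem posed in [1, (3)–(4)] is therefore to minimize $G(\boldsymbol p)\,\boldsymbol c^T\boldsymbol p$ over probability vectors with $G(\boldsymbol p)\boldsymbol p\le\boldsymbol n$. This sum-of-ratios problem becomes convex when written in terms of usage.

**Lemma 1.** *Under $\boldsymbol x=G(\boldsymbol p)\boldsymbol p$ and $\boldsymbol p=\boldsymbol x/\boldsymbol 1^T\boldsymbol x$, the problem of [1] has the same value and optimal solutions as the convex program*
$$V=\min\{\boldsymbol c^T\boldsymbol x:\ \boldsymbol 0\le\boldsymbol x\le\boldsymbol n,\ G(\boldsymbol x)\le1\}. \tag{3}$$
*It is feasible if and only if $G(\boldsymbol n)\le1$. If $G(\boldsymbol n)=1$, its only feasible point is $\boldsymbol n$.*

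*Proof.* The function $G$ is convex and homogeneous of degree $-1$. The two maps are thus inverse bijections between the simplex and $\{\boldsymbol x\ge\boldsymbol 0:G(\boldsymbol x)=1\}$, and they preserve the objective and the budgets. A point with $G(\boldsymbol x)<1$ can be scaled down, so it is not optimal. The last two claims hold because $G$ strictly decreases in every coordinate. □

## 4. THE CASE OF ARBITRARY HYPOTHESES

In Sections 4.1 and 4.2 we assume $G(\boldsymbol n)<1$, the other cases being settled by Lemma 1.

### 4.1. Necessary and Sufficient Conditions for an Optimal Solution

For $\boldsymbol\lambda\in\mathbb R_+^2$, define the *weighted efficiency* of sensor $j$ by
$$e_j(\boldsymbol\lambda)=\frac{\lambda_0d_{0j}+\lambda_1d_{1j}}{c_j}.$$
Put $u_j(\boldsymbol\lambda)=c_j(e_j(\boldsymbol\lambda)-1)$ and $D\boldsymbol x=[\boldsymbol d_0^T\boldsymbol x,\boldsymbol d_1^T\boldsymbol x]^T$, and let
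$$F(\boldsymbol\lambda)=\big(\sqrt{B_0\lambda_0}+\sqrt{B_1\lambda_1}\big)^2,\qquad \Phi(\boldsymbol\lambda)=F(\boldsymbol\lambda)-\sum_jn_ju_j(\boldsymbol\lambda)^+ .$$
Both functions are continuous and concave. The Cauchy-Schwarz inequality gives
$$F(\boldsymbol\lambda)\le G(\boldsymbol x)\,\boldsymbol\lambda^TD\boldsymbol x. \tag{4}$$
For $\boldsymbol\lambda>\boldsymbol 0$, its equality case shows that $G(\boldsymbol x)\le1$ and $\boldsymbol\lambda^TD\boldsymbol x=F(\boldsymbol\lambda)$ hold together exactly when $D\boldsymbol x=\nabla F(\boldsymbol\lambda)$. Here $\partial F/\partial\lambda_i=\sqrt{F(\boldsymbol\lambda)B_i/\lambda_i}$.

**Lemma 2.** *The superlevel sets of $\Phi$ are compact. Moreover, $\Phi$ attains its maximum over the quadrant, and over each line meeting the open quadrant, and does so only at points $\boldsymbol\lambda>\boldsymbol 0$.*

*Proof.* By (4), $\Phi(\boldsymbol\lambda)\le\boldsymbol c^T\boldsymbol n-(1-G(\boldsymbol n))\boldsymbol\lambda^TD\boldsymbol n$. This gives compactness, and hence attainment. Near the origin $\Phi=F$, which is positive away from the origin. At any other boundary point, $F$ has slope $+\infty$ in each direction entering the open quadrant, whereas the subtracted sum is Lipschitz. □

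Let $\mathcal T(\boldsymbol\lambda)$ be the set of vectors $\boldsymbol 0\le\boldsymbol x\le\boldsymbol n$ with $x_j=n_j$ whenever $e_j(\boldsymbol\lambda)>1$ and $x_j=0$ whenever $e_j(\boldsymbol\lambda)<1$. For $\boldsymbol\lambda>\boldsymbol 0$, the supergradients of $\Phi$ are
$$\partial\Phi(\boldsymbol\lambda)=\{\nabla F(\boldsymbol\lambda)-D\boldsymbol x:\ \boldsymbol x\in\mathcal T(\boldsymbol\lambda)\}. \tag{5}$$

**Theorem 1.** *If $G(\boldsymbol n)<1$, then $V=\max\Phi$. For any maximizer $\boldsymbol\lambda$ of $\Phi$, a vector $\boldsymbol x$ solves (3) if and only if*

1. *$\boldsymbol x\in\mathcal T(\boldsymbol\lambda)$, and*
2. *$D\boldsymbol x=\nabla F(\boldsymbol\lambda)$.*

*Some solution has at most two coordinates with $0<x_j<n_j$.*

*Proof.* For feasible $\boldsymbol x$ and any $\boldsymbol\lambda$,
$$\boldsymbol c^T\boldsymbol x-\Phi(\boldsymbol\lambda)=\sum_j\big(n_ju_j^+-x_ju_j\big)+\big(\boldsymbol\lambda^TD\boldsymbol x-F(\boldsymbol\lambda)\big).$$
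Both terms are nonnegative. For $\boldsymbol\lambda>\boldsymbol 0$ they vanish exactly under conditions 1 and 2, respectively. A maximizer is positive by Lemma 2, so (5) provides an $\boldsymbol x$ satisfying both conditions. Such an $\boldsymbol x$ is feasible and has zero gap. This proves $V=\max\Phi$ and the characterization.

Suppose that three coordinates lie strictly between their bounds. The corresponding columns of $D$ are linearly dependent. Move these coordinates along a null vector until one reaches a bound. Both conditions are preserved, and repeating the step proves the last claim. □

If $\boldsymbol d_0=\boldsymbol d_1$, then $e_j(\boldsymbol\lambda)$ is a common multiple of $d_{0j}/c_j$, and condition 1 is the ordering rule of [1].

### 4.2. A Linear-Time Algorithm

We count arithmetic operations, comparisons and square roots on real numbers. Two known facts are used.

- A linear program with box constraints and one equation, that is, a continuous knapsack problem, is solvable in linear time [13].
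- Suppose that an oracle reports the position of an unknown point of the plane relative to any line. Given $J$ lines, $O(1)$ oracle calls and $O(J)$ further operations determine its position relative to at least a fixed positive fraction of them. This is Megiddo's search [11].

**Lemma 3.** *Given a line, $O(J)$ operations suffice to find either a maximizer of $\Phi$ on that line, or an open half-plane bounded by it that contains all maximizers. Given a maximizer, $O(J)$ operations suffice to find a solution of (3) with at most two partly used sensors.*

*Proof.* If the line misses the open quadrant, Lemma 2 identifies the half-plane. Otherwise, we first find a best point $\boldsymbol\lambda^\circ>\boldsymbol 0$ on the line. Evaluate the one-sided derivatives at the median of the remaining breakpoints of the terms $u_j^+$. Either this point is best, or half of these terms become affine on the remaining interval and can be summed into one. After $O(J)$ operations in total, no breakpoint remains. The stationarity equation then has degree at most two after squaring.

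Let $\boldsymbol b$ be a unit normal to the line. Since $\boldsymbol\lambda^\circ$ is best on the line, the supergradients parallel to $\boldsymbol b$ form a nonempty segment $\{t\boldsymbol b:t_-\le t\le t_+\}$. By (5), $t_-$ and $t_+$ are values of continuous knapsack problems. If $0\in[t_-,t_+]$, then $\boldsymbol\lambda^\circ$ is a maximizer. Otherwise the line contains no maximizer, and the supergradient inequality places all maximizers on the side of $t_-\boldsymbol b$.

At a maximizer, solve the same two knapsack problems for any $\boldsymbol b$. A convex combination of their solutions gives the supergradient zero, and so satisfies both conditions of Theorem 1. Each null-vector step in the proof of that theorem takes constant time and fixes one more coordinate. □

**Algorithm**

1. Apply Megiddo's search to the lines $u_j=0$, with Lemma 3 as the oracle. If a maximizer is found, go to step 4.
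2. Delete the sensors found to have $u_j<0$. Merge those found to have $u_j>0$, if any, into one sensor with budget $1$, cost $\sum n_jc_j$ and divergences $\sum n_jd_{ij}$.
3. If more than a fixed constant number of sensors remain, return to step 1. Otherwise query each remaining line until a maximizer is found.
4. Recover $\boldsymbol x$ in the original instance by Lemma 3, and return $\boldsymbol p=\boldsymbol x/\boldsymbol 1^T\boldsymbol x$.

**Theorem 2.** *If $G(\boldsymbol n)<1$, the algorithm returns an optimal selection vector for the problem of [1] in $O(J)$ operations. The input need not be sorted.*

*Proof.* Let $\mathcal M$ be the compact set of maximizers, and consider a round that finds none of them. The oracle's answers define an open convex set $\mathcal O\supset\mathcal M$. The signs found by the search are valid throughout $\mathcal O$, and they are strict because $\mathcal O$ is open. The function $\Phi'$ of the reduced instance therefore equals $\Phi$ on $\mathcal O$.

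By concavity, the set $\mathcal M'$ of maximizers of $\Phi'$ contains $\mathcal M$, and $\mathcal M'\cap\mathcal O=\mathcal M$. Thus $\mathcal M$ is both open and closed in the convex set $\mathcal M'$, so $\mathcal M'=\mathcal M$. A continuous concave function with a nonempty compact set of maximizers has compact superlevel sets [14, Corollary 8.7.1]. The rest of Lemma 2 and the oracle of Lemma 3 therefore apply to the reduced instance.

A maximizer of largest norm lies on some line $u_j=0$. Otherwise, by homogeneity of $F$, the function $\Phi$ would be locally affine along the ray through it, and hence locally constant on that ray. So step 3 succeeds. The number of sensors decreases geometrically, and each round takes linear time. □

### 4.3. Removing Wald's Approximation

From now on, the LLR of each sensor has a finite second moment under both hypotheses. Put
$$\kappa=\max_{i,j}\frac{\mathbb E_i[((\Lambda^i_1)^+)^2\mid S_1=j]}{d_{ij}},\qquad A_i^+=\log\frac1{\epsilon_i}+\kappa .$$
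Lorden's inequality [15] bounds the mean overshoot of a random walk with i.i.d. increments $Z$ of positive mean by $\mathbb E[(Z^+)^2]/\mathbb E[Z]$, at every nonnegative level. With Wald's identity, it shows that the SPRT with i.i.d. selection satisfies
$$\mathbb E_i[N]\le A_i^+/\boldsymbol d_i^T\boldsymbol p. \tag{6}$$
Define $G^+$ and $V^+$ by replacing $A_i$ with $A_i^+$. This is a safety margin of the kind proposed in [1][3]. Let $\Delta=\max_iA_i^+/A_i-1>0$, and let $e_{\max}$ and $e_{\min}$ be the extreme values of $d_{ij}/c_j$.

**Theorem 3.** *If $G^+(\boldsymbol n)\le1$, the SPRT with the selection vector computed from $G^+$ meets all constraints exactly and costs at most $V^+$. Moreover,*
$$V\le C_{\rm iid}\le V^+\le\Big(1+\Delta\frac{e_{\max}}{e_{\min}}\Big)V .$$

*Proof.* Any i.i.d. design has $\boldsymbol y^i=\mathbb E_i[N]\boldsymbol p$. Hence (2) gives $\mathbb E[N]\ge G(\boldsymbol p)$, so the usage of a feasible design is feasible in (3). If $\boldsymbol x^+$ attains $V^+$, then (6) bounds the usage of the resulting SPRT by $\boldsymbol x^+$.

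Let $\boldsymbol x$ attain $V$. Since $G(\boldsymbol n)<1$, we have $\boldsymbol x\ne\boldsymbol n$. Put
$$\boldsymbol x'=\boldsymbol x+t(\boldsymbol n-\boldsymbol x),\qquad t=\min\Big\{1,\ \Delta\max_i\frac{\boldsymbol d_i^T\boldsymbol x}{\boldsymbol d_i^T(\boldsymbol n-\boldsymbol x)}\Big\}.$$
Either $\boldsymbol x'=\boldsymbol n$ or $D\boldsymbol x'\ge(1+\Delta)D\boldsymbol x$. In both cases $G^+(\boldsymbol x')\le1$. The added cost is $t\boldsymbol c^T(\boldsymbol n-\boldsymbol x)\le\Delta e_{\max}V/e_{\min}$. □

For fixed sensors and $\epsilon_i=e^{-\ell_iL}$ with fixed $\ell_i>0$, we have $A_i=\ell_iL-o(1)$, $\Delta=O(1/L)$ and $V=O(L)$. The computed design is then within an additive constant of $C_{\rm iid}$.

## 5. THE CASE OF ARBITRARY OFF-LINE STRATEGIES

We now fix the sensors, the priors, $\ell_0,\ell_1>0$ and $\boldsymbol\nu>\boldsymbol 0$, and let
$$\epsilon_i=e^{-\ell_iL},\qquad\boldsymbol n=L\boldsymbol\nu,\qquad L\to\infty. \tag{7}$$
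Write $Y^i_t=\Lambda^i_t/\ell_i$, so that the SPRT stops when some $Y^i_t\ge L$. Under $H_i$, an increment from sensor $j$ has mean $g_{ij}=d_{ij}/\ell_i$ and variance $\sigma_{ij}^2\in(0,\infty)$. Let $m_j=\max_ig_{ij}$, let $i(j)$ attain this maximum, and put $\tau_j=\sigma_{i(j),j}/\sqrt{m_j}$.

### 5.1. A Linear Program and Its Prices

Consider vectors satisfying
$$\boldsymbol w,\boldsymbol v^0,\boldsymbol v^1\ge\boldsymbol 0,\qquad\boldsymbol m^T\boldsymbol w=1,\qquad\boldsymbol g_i^T(\boldsymbol w+\boldsymbol v^i)=1\quad(i=0,1), \tag{8}$$
and define
$$V_{\rm off}=\min\{\boldsymbol c^T\boldsymbol x(\boldsymbol w,\boldsymbol v):\ (8),\ \boldsymbol x(\boldsymbol w,\boldsymbol v)\le\boldsymbol\nu\},\qquad\boldsymbol x(\boldsymbol w,\boldsymbol v)=\boldsymbol w+\pi_0\boldsymbol v^0+\pi_1\boldsymbol v^1. \tag{9}$$
Here $L\boldsymbol w$ represents samples taken under both hypotheses, and $L\boldsymbol v^i$ represents further samples taken only under $H_i$. The budgets are *strictly feasible* if some solution of (8) has $\boldsymbol x(\boldsymbol w,\boldsymbol v)<\boldsymbol\nu$ in every coordinate.

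Program (9) is a linear multiple-choice knapsack problem. After rescaling and adding slack variables, each sensor has four nonnegative variables with a prescribed sum, and three further equations couple the sensors. With a fixed number of coupling equations, such programs are solvable in linear time [12].

For a price vector $\boldsymbol r\ge\boldsymbol c$, define
$$\theta_i=\pi_i\min_j\frac{r_j}{g_{ij}},\qquad\rho_{ij}=\pi_ir_j-\theta_ig_{ij}\ge0,\qquad\rho_j=\rho_{0j}+\rho_{1j},\qquad\mu=\min_j\frac{\rho_j}{m_j}.$$
Note that $\min_j\rho_{ij}=0$. Under (8),
$$\boldsymbol r^T\boldsymbol x(\boldsymbol w,\boldsymbol v)=\theta_0+\theta_1+\sum_j\rho_jw_j+\sum_{i,j}\rho_{ij}v^i_j. \tag{10}$$
The minimum of (10) subject to (8) is $U(\boldsymbol r)=\theta_0+\theta_1+\mu$. Linear programming duality gives
$$V_{\rm off}=\max_{\boldsymbol r\ge\boldsymbol c}\{U(\boldsymbol r)-(\boldsymbol r-\boldsymbol c)^T\boldsymbol\nu\}. \tag{11}$$
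Let $\mathcal W$ be the set of optimal $\boldsymbol w$ in (9), and $\mathcal R$ the set of maximizers in (11). Both are nonempty and compact under strict feasibility.

To describe the second-order term, let $Q$ be the standard Gaussian tail function and put
$$h_i(q)=\min_k\frac{q\rho_{ik}+\rho_{\bar ik}}{g_{ik}},\qquad\Psi_i(\boldsymbol r)=\int_{-\infty}^\infty\big[h_i(Q(z))-h_i(1)\mathbb 1_{z<0}\big]dz,$$
$$W(\boldsymbol w,\boldsymbol r)=\sum_jm_jw_j\tau_j\Psi_{i(j)}(\boldsymbol r).$$
On $[0,1]$, the function $h_i$ is concave and Lipschitz, with $h_i(0)=0$ and $h_i(1)\ge\mu$. Hence $\Psi_i$ is finite and continuous. It is nonnegative because $h_i(q)\ge qh_i(1)$ and $\int(Q(z)-\mathbb 1_{z<0})dz=0$. It plays the role of the Gaussian mismatch cost in the classical newsvendor problem.

Given a schedule $s$, let $R_i(t)=P_i[N\ge t\mid S=s]$ and $M_i(t)=\sum_{k\le t}g_{i,s_k}$. Wald's identity gives, for every off-line design with finite usage,
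$$\boldsymbol r^T\boldsymbol x=\sum_i\theta_i\mathbb E_i[Y^i_N]+\mathbb E[\Gamma(S)],\qquad\Gamma(s)=\sum_{t\ge1}\sum_iR_i(t)\rho_{i,s_t}. \tag{12}$$

In the proofs, $C$ denotes constants independent of $L$, of the design, and of a parameter $K\ge1$. Other order terms are taken for fixed $K$ and are uniform over schedules. The central limit theorem also holds uniformly over schedules, by Lindeberg's condition, since there are finitely many increment laws with positive finite variances.

### 5.2. Upper Bounds

**Lemma 4.** *Under every deterministic schedule, the SPRT satisfies*
$$\mathbb E_i[(N-t)^+]\le C\big(1+\mathbb E_i[(L-Y^i_t)^+]\big),\qquad\mathbb E_i[Y^i_N]\le L+o(\sqrt L).$$

*Proof.* Cap the increments at a constant so large that all capped means exceed $\frac12\min g_{ij}$. The capped walk lies below the original one and has bounded overshoot. By Wald's identity, it rises by $a$ within $C(1+a)$ steps on average. Conditioning at step $t$ gives the first bound, and in particular $\mathbb E_i[N]\le CL$.

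Let $Z_j$ denote an increment from sensor $j$. For any $\eta>0$, the mean positive part of the last increment is at most
$$\eta\sqrt L+\mathbb E_i[N]\max_j\mathbb E_i[Z_j\mathbb 1_{Z_j>\eta\sqrt L}]=\eta\sqrt L+o(\sqrt L).$$
Since $Y^i_{N-1}<L$, the second bound follows. □

A solution of (8) defines the following *one-switch design*.

1. Draw a sensor $j$ with probability $m_jw_j$, and set $i=i(j)$.
2. Draw a sensor $k$ with probability proportional to $g_{\bar ik}v_k^{\bar i}$, or arbitrarily if $\boldsymbol v^{\bar i}=\boldsymbol 0$.
3. Run the SPRT, using $j$ for $\lceil L/m_j\rceil$ steps and $k$ afterwards.

**Lemma 5.** *The one-switch design has usage at most $L\boldsymbol x(\boldsymbol w,\boldsymbol v)+C\sqrt L\,\boldsymbol 1$.*

*Proof.* The first phase contributes at most $L\boldsymbol w+\boldsymbol 1$. Fix $j$ and $k$, and let $i=i(j)$. At the switch, $Y^i$ has mean at least $L$ and variance $O(L)$ under $H_i$. By Lemma 4, the second phase then takes $O(\sqrt L)$ samples on average.

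Under $H_{\bar i}$, the mean positive part of $L-Y^{\bar i}$ at the switch is at most $L(1-g_{\bar ij}/m_j)+O(\sqrt L)$. By Lorden's inequality, the second phase takes at most $L(1-g_{\bar ij}/m_j)/g_{\bar ik}+O(\sqrt L)$ samples on average.

For either hypothesis $H_l$, (8) gives
$$\sum_{j:\,i(j)\ne l}m_jw_j\Big(1-\frac{g_{lj}}{m_j}\Big)=1-\boldsymbol g_l^T\boldsymbol w=\boldsymbol g_l^T\boldsymbol v^l .$$
Averaging over $j$ and $k$ thus bounds the second-phase usage under $H_l$ by $L\boldsymbol v^l+O(\sqrt L)$. □

Let $V_L(\boldsymbol r)$ be the infimum of $\boldsymbol r^T\boldsymbol x$ over off-line designs satisfying (1), with no budgets.

**Lemma 6.** *For every $j$, uniformly over bounded sets of prices $\boldsymbol r\ge\boldsymbol c$,*
$$V_L(\boldsymbol r)\le L\Big(\theta_0+\theta_1+\frac{\rho_j}{m_j}\Big)+\sqrt L\,\tau_j\Psi_{i(j)}(\boldsymbol r)+o(\sqrt L).$$

*Proof.* Put $i=i(j)$, $\tau=\tau_j$ and $z_t=(M_i(t)-L)/\sqrt L$. Run the SPRT with the following deterministic schedule. At step $t$, use

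- sensor $j$ if $z_{t-1}<-K$;
- a sensor attaining $h_i(Q(z_{t-1}/\tau))$ if $-K\le z_{t-1}<K$;
- a sensor $k$ with $\rho_{\bar ik}=0$ if $z_{t-1}\ge K$.

The first part contributes at most $(L-K\sqrt L+C)\rho_j/m_j$ to $\Gamma$.

In the middle part, $Y^i_{t-1}$ has variance $L\tau^2+O(\sqrt L)$ under $H_i$. Therefore
$$R_i(t)\le P_i[Y^i_{t-1}<L]=Q(z_{t-1}/\tau)+o(1).$$
Since $R_{\bar i}(t)\le1$, step $t$ contributes at most $g_{i,s_t}h_i(Q(z_{t-1}/\tau))+o(1)$. As $g_{i,s_t}=\sqrt L(z_t-z_{t-1})$, these contributions form a Riemann sum. They total at most $\sqrt L\int_{-K}^Kh_i(Q(z/\tau))dz+o(\sqrt L)$.

The last part contributes nothing under $H_{\bar i}$. At its start, $Y^i$ has mean at least $L+K\sqrt L$ and variance at most $CL$ under $H_i$. The inequality $(X-a)^+\le X^2/(4a)$ and Lemma 4 bound its contribution by $C\sqrt L/K+C$.

Since $\rho_j/m_j\ge h_i(1)$, we obtain
$$\Gamma\le L\frac{\rho_j}{m_j}+\sqrt L\Big(\int_{-K}^K\big[h_i(Q(z/\tau))-h_i(1)\mathbb 1_{z<0}\big]dz+\frac CK+o(1)\Big).$$
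The integral tends to $\tau\Psi_i(\boldsymbol r)$ as $K\to\infty$, uniformly over bounded prices. Apply (12) and Lemma 4, and let $L$ and then $K$ tend to infinity. □

### 5.3. Lower Bounds

For a schedule $s$, let $T$ be the last step with $\max_iM_i(T)\le L$. Let $\bar w_j(s)$ count the uses of sensor $j$ up to step $T$. Then
$$\boldsymbol m^T\bar{\boldsymbol w}(s)\ge\max_iM_i(T)\ge L-C .$$
Put $\boldsymbol w(s)=\bar{\boldsymbol w}(s)/\boldsymbol m^T\bar{\boldsymbol w}(s)$ and $\boldsymbol w_L=\mathbb E[\boldsymbol w(S)]$. The second-order bound will require
$$g_{0j}\ne g_{1j}\quad\text{for every }j. \tag{13}$$
This excludes at most $J$ values of $\ell_0/\ell_1$.

**Lemma 7.** *Fix $\boldsymbol r\ge\boldsymbol c$. Uniformly over off-line designs with finite usage that satisfy (1):*

1. *$\boldsymbol y^i\ge L\boldsymbol w_L-C\sqrt L\,\boldsymbol 1$;*
2. *$\boldsymbol r^T\boldsymbol x\ge LU(\boldsymbol r)-C\sqrt L$;*
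3. *under (13), $\boldsymbol r^T\boldsymbol x\ge LU(\boldsymbol r)+\sqrt L\,W(\boldsymbol w_L,\boldsymbol r)-o(\sqrt L)$.*

*Proof.* Condition on $S=s$, and write $\epsilon_i(s)=P_{\bar i}[\delta=i\mid S=s]$. Put $L'=L-L^{1/4}$. The standard change of measure at step $t-1$ gives
$$P_i[N<t,\ \delta=i,\ Y^i_{t-1}\le L']\le e^{\ell_iL'}\epsilon_i(s).$$
Consequently,
$$R_i(t)\ge P_i[Y^i_{t-1}\le L']-\xi(s),\qquad\xi(s)=\sum_l(1+e^{\ell_lL'})\epsilon_l(s). \tag{14}$$
By (1), $\mathbb E[\xi(S)]=o(1/L)$.

Consider the steps with $M_i(t)\le L-K\sqrt L$. There are at most $CL$ of them. For $L\ge16$, Chebyshev's inequality bounds $P_i[Y^i_{t-1}>L']$ at these steps by $CL/(L-M_i(t-1))^2$. Successive values of $M_i$ differ by at least $\min_jg_{ij}$, so
$$\sum_{t:\,M_i(t)\le L-K\sqrt L}(1-R_i(t))\le\frac{C\sqrt L}K+CL\xi(s). \tag{15}$$
Take $K=1$ and add the remaining $O(\sqrt L)$ steps up to $T$. This gives $\sum_{t\le T}(1-R_i(t))\le C\sqrt L+CL\xi(s)$, and averaging proves claim 1. It also gives
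$$\Gamma(s)\ge\mu\,\boldsymbol m^T\bar{\boldsymbol w}(s)-C\sqrt L-CL\xi(s). \tag{16}$$
By (2), $\mathbb E_i[Y^i_N]\ge L-o(1)$. Claim 2 now follows from (12).

Since $W$ is linear in $\boldsymbol w$, claim 3 will follow in the same way from this statement: for each $\eta>0$, all large $L$ and all $s$,
$$\Gamma(s)\ge\mu L+\sqrt L\big(W(\boldsymbol w(s),\boldsymbol r)-\eta\big)-CL\xi(s). \tag{17}$$
If $\mu=0$, some $\rho_k$ vanishes. Then $h_0=h_1=0$ and $W=0$, so (17) is trivial. Let $\mu>0$. As $W(\boldsymbol w(s),\boldsymbol r)$ is bounded, there is a constant $C_1$ such that (16) implies (17) whenever $\boldsymbol m^T\bar{\boldsymbol w}(s)>L+C_1\sqrt L$.

In the remaining case, choose $i$ attaining $\max_iM_i(T)$. Then
$$\sum_j\bar w_j(s)(m_j-g_{ij})=\boldsymbol m^T\bar{\boldsymbol w}(s)-M_i(T)=O(\sqrt L).$$
By (13), only $O(\sqrt L)$ of the first $T$ steps use sensors with $i(j)\ne i$. Hence $M_{\bar i}(T)\le(1-\gamma)L$ for a constant $\gamma>0$ and all large $L$. Also, under $H_i$, the variance of $Y^i_T$ is $L\tau^2+O(\sqrt L)$, where
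$$\tau^2=\sum_jm_jw_j(s)\tau_j^2 .$$

Put $z_t=(M_i(t)-L)/\sqrt L$. The steps with $z_t<-K$ precede $T$, so (15) applies to them under both hypotheses. Since $\rho_k\ge h_i(1)g_{ik}$ for every $k$, they contribute at least
$$h_i(1)(L-K\sqrt L-C)-C\sqrt L/K-CL\xi(s)$$
to $\Gamma(s)$.

The steps with $|z_t|\le K$ lie within $O(\sqrt L)$ of $T$. For them, (14), the central limit theorem and Chebyshev's inequality give
$$R_i(t)\ge Q(z_t/\tau)-o(1)-\xi(s),\qquad R_{\bar i}(t)\ge1-o(1)-\xi(s).$$
By the definition of $h_i$, such a step contributes at least $g_{i,s_t}h_i(Q(z_t/\tau))-o(1)-C\xi(s)$, whichever sensor it uses. We sum these terms as in Lemma 6, discard all later steps, and use $h_i(1)\ge\mu$. The result is
$$\Gamma(s)\ge\mu L+\sqrt L\Big(\int_{-K}^K\big[h_i(Q(z/\tau))-h_i(1)\mathbb 1_{z<0}\big]dz-\frac CK-o(1)\Big)-CL\xi(s).$$
The integral tends to $\tau\Psi_i(\boldsymbol r)$ as $K\to\infty$, uniformly over $\tau\in[\min_j\tau_j,\max_j\tau_j]$. Jensen's inequality gives $\tau\ge\sum_jm_jw_j(s)\tau_j$, and the sensors with $i(j)\ne i$ have total weight $o(1)$. Thus $\tau\Psi_i(\boldsymbol r)\ge W(\boldsymbol w(s),\boldsymbol r)-o(1)$. Taking $K$ large proves (17). □

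**Lemma 8.** *Suppose that a sequence of off-line designs satisfies (1) with usage at most $L\bar{\boldsymbol x}+o(L)$. Then every limit point $\boldsymbol w$ of $\boldsymbol w_L$ extends to a solution of (8) with $\boldsymbol x(\boldsymbol w,\boldsymbol v)\le\bar{\boldsymbol x}$.*

*Proof.* Pass to a subsequence on which also $\boldsymbol y^i/L\to\bar{\boldsymbol y}^i$. Lemma 7 gives $\bar{\boldsymbol y}^i\ge\boldsymbol w$, and (2) gives $\boldsymbol g_i^T\bar{\boldsymbol y}^i\ge1$. Since $\boldsymbol g_i^T\boldsymbol w\le\boldsymbol m^T\boldsymbol w=1$, we can obtain $\boldsymbol v^i$ by scaling down $\bar{\boldsymbol y}^i-\boldsymbol w$. □

### 5.4. The Optimal Off-Line Cost

**Theorem 4.** *Assume finite LLR variances, the regime (7) and strictly feasible budgets. Then*
$$C_{\rm off}=V_{\rm off}L+O(\sqrt L).$$
*For large $L$, a one-switch design computed in $O(J)$ operations meets all constraints exactly and has cost $V_{\rm off}L+O(\sqrt L)$. If (13) also holds, then*
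$$C_{\rm off}=V_{\rm off}L+W^*\sqrt L+o(\sqrt L),\qquad W^*=\max_{\boldsymbol r\in\mathcal R}\min_{\boldsymbol w\in\mathcal W}W(\boldsymbol w,\boldsymbol r).$$

*Proof.* Solve (9) with each $\nu_j$ lowered by $C/\sqrt L$, where $C$ is the constant of Lemma 5. By strict feasibility and convexity, this raises the value by $O(1/\sqrt L)$. Lemma 5 then gives the required design.

For $\boldsymbol r\in\mathcal R$, every feasible design satisfies
$$\boldsymbol c^T\boldsymbol x\ge\boldsymbol r^T\boldsymbol x-L(\boldsymbol r-\boldsymbol c)^T\boldsymbol\nu. \tag{18}$$
Claim 2 of Lemma 7 and (11) give the matching first-order lower bound.

Now assume (13), and take feasible designs with cost within $1$ of $C_{\rm off}$. Along any subsequence on which $\boldsymbol x/L$ and $\boldsymbol w_L$ converge, Lemma 8 shows that the limit of $\boldsymbol w_L$ belongs to $\mathcal W$. Claim 3 of Lemma 7 and (18) therefore give, for every $\boldsymbol r\in\mathcal R$,
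$$\liminf_{L\to\infty}\frac{C_{\rm off}-V_{\rm off}L}{\sqrt L}\ge\min_{\boldsymbol w\in\mathcal W}W(\boldsymbol w,\boldsymbol r).$$

For the reverse inequality, note that the usages of off-line designs satisfying (1) form a convex set, since designs can be mixed by an initial coin toss. By Lemma 5, for some $\gamma>0$ and all large $L$, this set contains a point below $L(\boldsymbol\nu-\gamma\boldsymbol 1)$. Lagrange duality [14, Theorem 28.2] provides $\boldsymbol r_L\ge\boldsymbol c$ with
$$C_{\rm off}=V_L(\boldsymbol r_L)-L(\boldsymbol r_L-\boldsymbol c)^T\boldsymbol\nu. \tag{19}$$
Using that point in (19) gives $0\le\boldsymbol c^T\boldsymbol\nu-\gamma\boldsymbol 1^T(\boldsymbol r_L-\boldsymbol c)$, so $\boldsymbol r_L$ is bounded. Lemma 6, applied to a sensor attaining $\mu$, gives $V_L(\boldsymbol r_L)\le LU(\boldsymbol r_L)+O(\sqrt L)$. Since $C_{\rm off}/L\to V_{\rm off}$, every limit point of $\boldsymbol r_L$ lies in $\mathcal R$.

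Let $(\boldsymbol w,\boldsymbol v)$ be any optimal solution of (9). Average Lemma 6 over $j$ with weights $m_jw_j$, and use (10) to get
$$V_L(\boldsymbol r_L)\le L\boldsymbol r_L^T\boldsymbol x(\boldsymbol w,\boldsymbol v)+\sqrt L\,W(\boldsymbol w,\boldsymbol r_L)+o(\sqrt L).$$
As $\boldsymbol x(\boldsymbol w,\boldsymbol v)\le\boldsymbol\nu$, (19) yields
$$C_{\rm off}\le V_{\rm off}L+\sqrt L\,W(\boldsymbol w,\boldsymbol r_L)+o(\sqrt L).$$
Pass to subsequences on which $\boldsymbol r_L$ converges and minimize over $\boldsymbol w\in\mathcal W$. This bounds the limit superior by $W^*$. □

**Corollary 1.** *Let $\epsilon_i=e^{-\ell_iL}$, with fixed sensors of finite LLR variance. Suppose that a family of designs satisfies (1) with usage at most $L\boldsymbol x+o(L)$.*

1. *If the designs are off-line, there are i.i.d. designs satisfying (1) with usage at most $(1+\max_i\pi_i)L\boldsymbol x+o(L)$.*
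2. *If the designs are on-line, there are off-line designs satisfying (1) with usage at most $\chi L\boldsymbol x+o(L)$, where $\chi=1+\pi_0\pi_1/(\pi_0^2+\pi_1^2)\le3/2$.*

*For each prior, neither factor can be lowered uniformly over sensor networks.*

*Proof.* For claim 1, take $(\boldsymbol w,\boldsymbol v)$ from Lemma 8 and put $a_i=\boldsymbol g_i^T\boldsymbol w\in[0,1]$. Then $a_0+a_1\ge1$ and $\boldsymbol g_i^T\boldsymbol x\ge\pi_i+\pi_{\bar i}a_i$. By convexity in $a_i$,
$$\sum_i\frac{\pi_i}{\boldsymbol g_i^T\boldsymbol x}\le\sum_i(1-\pi_{\bar i}a_i)\le1+\max_i\pi_i .$$
Apply (6) with $\boldsymbol p=\boldsymbol x/\boldsymbol 1^T\boldsymbol x$.

For claim 2, (2) provides vectors $\bar{\boldsymbol y}^i\ge\boldsymbol 0$ with $\boldsymbol g_i^T\bar{\boldsymbol y}^i\ge1$ and $\sum_i\pi_i\bar{\boldsymbol y}^i\le\boldsymbol x$. Put
$$q_i=\frac{\pi_i^2}{\pi_0^2+\pi_1^2},\qquad\boldsymbol w=\sum_iq_i\bar{\boldsymbol y}^i,\qquad\boldsymbol v^i=q_{\bar i}\bar{\boldsymbol y}^i .$$
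Since $q_i+\pi_iq_{\bar i}=\chi\pi_i$, we have $\boldsymbol x(\boldsymbol w,\boldsymbol v)\le\chi\boldsymbol x$. The equations in (8) hold with "$\ge$". Scale $\boldsymbol w$ down to equality and add the removed part to both $\boldsymbol v^i$, which leaves the usage unchanged. Then scale the $\boldsymbol v^i$ down to equality and apply Lemma 5.

For sharpness, take $\ell_0=\ell_1=1$, no binding budgets, and two sensors labeled $0$ and $1$. The output of sensor $i$ is Bernoulli$(1/2)$ under $H_i$ and Bernoulli$(\eta)$ under $H_{\bar i}$. Set $c_i=\omega_ig_{ii}$. As $\eta\to0$, we have $g_{\bar ii}/g_{ii}\to0$. By Theorems 3 and 4, the leading i.i.d. and off-line costs tend to
$$\big(\sqrt{\pi_0\omega_0}+\sqrt{\pi_1\omega_1}\big)^2\quad\text{and}\quad\min\{\omega_0+\pi_1\omega_1,\ \omega_1+\pi_0\omega_0\}.$$
The on-line rule that queries sensor $i$ while $H_i$ is more likely has leading cost $\pi_0\omega_0+\pi_1\omega_1$ [6][7]. If $\pi_0\ge\pi_1$, the choice $\omega_0=\pi_0\pi_1$, $\omega_1=1$ gives the first factor, and the other case is symmetric. The choice $\omega_i=\pi_i$ gives the second. □

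## 6. NUMERICAL RESULTS

Both examples are evaluated from the formulas above, without simulation.

First take three sensors of unit cost with $(d_{0j},d_{1j})=(5,1),(4,4),(1,5)$. Let $\boldsymbol n=[12,6,12]^T$, $B_0=49$ and $B_1=25$. At $\boldsymbol\lambda=[1/6,1/6]^T$, the weighted efficiencies are $1,4/3,1$, and $\nabla F=[84,60]^T$. The conditions of Theorem 1 give the unique solution $\boldsymbol x=[11,6,5]^T$, of cost $22=\Phi(\boldsymbol\lambda)$. Two sensors are partly used, so no rule that fills the budgets one at a time can be optimal.

Next take the two Bernoulli sensors from the proof of Corollary 1, with $\eta=0.01$, unit costs, equal priors, $\ell_0=\ell_1=1$ and slack budgets. Write $a=g_{ii}\approx1.6145$, $b=g_{\bar ii}\approx0.6371$ and $\sigma=\sigma_{ii}\approx2.2976$. The leading i.i.d. cost is $2/(a+b)$. With $\rho=(a-b)/(2a)$ we have $h_i(q)=\min\{\rho/a,q\rho/b\}$, and so
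$$V_{\rm off}=\frac{3a-b}{2a^2},\qquad W^*=\frac{\sigma\rho}{b\sqrt a}\,\varphi\big(Q^{-1}(b/a)\big),$$
where $\varphi$ is the standard Gaussian density.

**Table 1**. Optimal expected costs, with rounded coefficients

| Selection | Cost |
|---|---|
| i.i.d. | $0.888L+O(1)$ |
| off-line | $0.807L+0.331\sqrt L+o(\sqrt L)$ |
| on-line | $0.619L+o(L)$ |

Thus i.i.d. selection is not first-order optimal among off-line strategies. Since $W^*>0$, the order $\sqrt L$ in Theorem 4 cannot be reduced in general.

## 7. CONCLUDING REMARKS

The i.i.d. selection problem of [1] is solvable exactly in linear time for all positive finite divergences, and a weighted efficiency governs its solution. With finite LLR variances and strictly feasible budgets, one switch between two randomly drawn sensors is first-order optimal among all off-line strategies in the regime (7). Under (13), the second-order cost is explicit as well. The linear-time one-switch design is not claimed to attain the coefficient $W^*$, and we have not determined that coefficient in general when (13) fails.
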